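\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathcal R}
\newcommand{\len}{{\rm len}}
\newcommand{\gap}{{\rm gap}}

\title{The traveling salesman path problem for rays in the plane
is strongly NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that finding a shortest path that visits $n$ given rays in the
plane is strongly NP-hard, although the corresponding problem for tours
is known to be polynomial on the real RAM. So the path problem has no
fully polynomial approximation scheme unless ${\rm P}={\rm NP}$.
Assuming the Exponential Time Hypothesis (ETH), it cannot be solved in
$2^{o(n/\log n)}$ time, nor approximated in polynomial time within
$1+1/\log^{1+\delta}n$ for any fixed $\delta>0$. Assuming Gap-ETH, no
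approximation scheme runs in $2^{o(\eps^{-1}/\log^2(1/\eps))}n^{O(1)}$
time. All bounds hold for integer coordinates bounded by a polynomial
in $n$.

\medskip
\noindent\textbf{\small Keywords}:
Traveling salesman problem with neighborhoods, rays, strong NP-hardness,
Exponential Time Hypothesis, approximation scheme.
\end{abstract}

\section{Introduction} \label{sec:intro}

A \emph{TSP tour} for a family of regions is a closed curve that meets
all of them. A \emph{TSP path} is a curve with free endpoints that does
the same. Minimizing the length is the traveling salesman problem with
neighborhoods, introduced by Arkin and Hassin~\cite{AH94}.

For $n$ rays in the plane, Dumitrescu~\cite{D12} gave linear-time
algorithms with ratio $1.28$ for tours and $2.24$ for paths, and asked
whether a shortest tour or path can be found in polynomial time. For
tours the answer is yes, on the real RAM, by a result of Antoniadis,
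de Berg, Kisfaludi-Bak and Skarlatos~\cite{ABKS22}. Since a doubled path
is a tour, this also gives ratio $2$ for paths. For lines in the plane,
both variants have linear-time approximation schemes~\cite{AFHS19}.

On the negative side, Dumitrescu and T\'oth~\cite{DT13} observed that an
optimal tour of lines requires $\Omega(n\log n)$ time in the algebraic
decision tree model. The tour problem is APX-hard for segments in the
plane~\cite{EFS09} and for lines in $3$-space~\cite{AKLV20}. We know of
no published superpolynomial lower bound, conditional or not, for rays
in the plane.

Here we answer the question for paths negatively, unless
${\rm P}={\rm NP}$, and we bound how close to $1$ the ratio can be
brought. A ray is given by its apex and a direction vector. We write
$L^*(\R)$ for the length of a shortest TSP path for a set $\R$ of rays.

\begin{theorem} \label{T1}
Consider sets $\R$ of $n$ rays in the plane and integers $L$, where $L$
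and all coordinates are integers bounded by a fixed polynomial in $n$.
{\rm (i)} It is NP-hard to distinguish $L^*(\R)\le L$ from
$L^*(\R)>(1+n^{-5})L$. Hence the path problem is strongly NP-hard, and
has no fully polynomial approximation scheme unless ${\rm P}={\rm NP}$.
{\rm (ii)} Assuming ETH, the two cases cannot be distinguished in
$2^{o(n/\log n)}$ time.
\end{theorem}

Trying all visiting orders leads to $2^{O(n\log n)}$ convex programs,
so the exponent in (ii) is within logarithmic factors of brute force.
By contrast, a shortest tour of $n$ \emph{points} in the plane can be
found in $2^{O(\sqrt n)}$ time~\cite{BBKK18}.

\begin{theorem} \label{T2}
Consider the path problem for $n$ rays in the plane with integer
coordinates bounded by a fixed polynomial in $n$.
{\rm (i)} Assuming Gap-ETH, there is no $(1+\eps)$-approximation scheme
running in $2^{o(\eps^{-1}/\log^2(1/\eps))}n^{O(1)}$ time.
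{\rm (ii)} Assuming ETH, there is none running in
$2^{O(\eps^{-1}/\log^{\kappa}(1/\eps))}n^{O(1)}$ time, for a suitable
constant $\kappa$.
{\rm (iii)} Assuming ETH, no polynomial-time algorithm has ratio
$1+1/\log^{1+\delta}n$, for any fixed $\delta>0$.
\end{theorem}

For tours of points, the optimal dependence on $\eps$ under Gap-ETH is
$2^{\Theta(1/\eps)}$~\cite{KNW21}. Thus paths for rays are at least as
costly to approximate, up to logarithmic factors in the exponent. Our
theorems do not exclude any fixed ratio above $1$.

The proofs rest on one reduction from vertex cover. Vertical rays pin
the path to a nearly horizontal curve, except in short windows where it
may bend up or down. Every other ray passes close to two windows, and
can be met cheaply only there. Placing choices along a curve and
constraints on its two sides is familiar from planar monotone
$3$-SAT~\cite{BK12}, but a planar layout would only give $\sqrt n$ in
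the exponent. Our rays cross, and they carry out a radix sort. This
lets us lay out any graph of bounded degree with logarithmic overhead.

\paragraph{Preliminaries.}
The coordinates of a point $p$ are $x(p)$ and $y(p)$, and
$\len(\gamma)$ is the length of a curve $\gamma$. A nonvertical line is
identified with the affine function whose graph it is. The minimum size
of a vertex cover of a graph $G$ is $\tau(G)$. Algorithms are
deterministic. An approximation algorithm may return either a polygonal
path with rational vertices or just an estimate of $L^*$.

ETH implies that satisfiability of $3$-CNF formulas with $q$ clauses
cannot be decided in $2^{o(q)}$ time~\cite{IPZ01}. Under
Gap-ETH~\cite{Di16,MR17}, this remains true when each input is promised
to be either satisfiable, or such that every assignment violates at
least some fixed fraction of the clauses. We need the following
standard facts.

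\begin{lemma} \label{L1}
There are constants $\Delta\ge3$, $\beta\in(0,1)$ and $\kappa_0$ such
that the following holds for graphs $G$ with $m$ edges and all degrees
between $1$ and $\Delta$, given together with an integer $\tau_0$.
{\rm (i)} Deciding whether $\tau(G)\le\tau_0$ is NP-hard, and under ETH
is impossible in $2^{o(m)}$ time.
{\rm (ii)} Distinguishing $\tau(G)\le\tau_0$ from
$\tau(G)\ge\tau_0+\beta m$ is impossible in $2^{o(m)}$ time under
Gap-ETH, and in $2^{O(m/\log^{\kappa_0}m)}$ time under ETH.
\end{lemma}

For (i) see~\cite{GJS76,IPZ01,JS99}. Part (ii) follows from the
linear-size gap-preserving reductions from $3$-SAT to bounded-degree
vertex cover~\cite{PY91}. In the case of ETH they are preceded by
Dinur's PCP theorem~\cite{Di07}, which creates a constant gap using
$q\log^{O(1)}q$ clauses. Marx~\cite{M07} used that theorem in this way
to bound the running time of approximation schemes.

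\section{Laying out a graph} \label{sec:layout}

In this section we draw a subdivision of a graph $G$ as in
Lemma~\ref{L1}. We split each edge of $G$ into two \emph{wires}, one for
each endpoint, and put
$$ k=2m,\qquad t=\lceil\log_2k\rceil,\qquad M=1000k. $$
The wires get distinct \emph{ranks} $0,\ldots,k-1$, such that the wires
of each vertex have consecutive ranks.

\paragraph{Stations and beams.}
Let
$$ A_i=(5i,0),\quad B_i=(5i+2,0),\quad C_i=(5i+3,-5),\quad
D_i=(5i+4,-8). $$
The ordered pairs in Table~\ref{table} are \emph{beams}, and the points
occurring in them are \emph{stations}. A beam has a sign $\sigma=\pm1$,
and a direction $\eta=+1$ (right) or $\eta=-1$ (left). Beams entering the
same station agree in sign and direction.

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|c|c|c|} \hline
Beam & Indices & $\sigma$ & $\eta$ & Slope \\ \hline
$C_0\to D_0$     &                  & $-$ & $+$ & $-3$ \\
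$A_i\to D_i$     & $1\le i\le t+1$  & $-$ & $+$ & $-2$ \\
$D_i\to B_i$     & $1\le i\le t$    & $+$ & $-$ & $-4$ \\
$B_i\to C_i$     & $1\le i\le t$    & $-$ & $+$ & $-5$ \\
$C_i\to A_{i+1}$ & $0\le i\le t$    & $+$ & $+$ & $5/2$ \\
$D_i\to A_{i+1}$ & $0\le i\le t$    & $+$ & $+$ & $8$ \\ \hline
\end{tabular}
\caption{The beams. When extended to a ray, a positive beam passes above
the other stations, and a negative beam passes below them.}
\label{table}
\end{table}

The following is checked in the Appendix.

\begin{observation} \label{O1}
Let $S\to T$ be a beam with sign $\sigma$, direction $\eta$ and slope $s$.
{\rm (i)} If $U\ne T$ is a station with $\eta(x(U)-x(S))>0$, and $SU$
has slope $s'$, then $\sigma\eta(s-s')\ge1/3$.
{\rm (ii)} If $s'$ is the slope of a beam entering $S$, or if $S=C_0$
and $s'=0$, then $\sigma\eta(s-s')\ge1$.
\end{observation}

The \emph{box} of a station $S$ is $M\cdot S+[-k,k]\times[-10k,10k]$.
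Two stations differ in abscissa by at least $1$, and span a slope of
absolute value at most $8$. So if $p$ and $q$ lie in the boxes of
distinct stations $S$ and $T$, then
\begin{equation} \label{E1}
|{\rm slope}(pq)-{\rm slope}(ST)|\le\frac{20k+8\cdot2k}{M-2k}<\frac1{20}.
\end{equation}

\paragraph{Nodes and arcs.}
Each edge of $G$ gets a \emph{source} node. The sources are the points
$M\cdot C_0+(j,0)$, $0\le j<m$. Both wires of an edge start at its
source. One follows $C_0\to A_1$, and the other follows
$C_0\to D_0\to A_1$. Then, for $i=1,\ldots,t$, a wire follows
$$ A_i\to D_i\to A_{i+1}\qquad\text{or}\qquad
A_i\to D_i\to B_i\to C_i\to A_{i+1}, $$
according as the $i$th least significant bit of its rank is $0$ or $1$.
Finally every wire follows $A_{t+1}\to D_{t+1}$. Each use of a beam by a
wire is an \emph{arc}. It leads from the current node of the wire (the
\emph{tail}) to a node of the next station (the \emph{head}), and has
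the sign of the beam. The number of arcs is $N\le k(4t+3)\le7k^2$.

We fill the stations in the order $D_0,A_1$, then $D_i,B_i,C_i,A_{i+1}$
for $i=1,\ldots,t$, and last $D_{t+1}$. To fill $T$, number the entering
arcs $a_1,a_2,\ldots$ by increasing horizontal distance of their tails
$u_1,u_2,\ldots$ from the box of $T$. Their heads $v_1,v_2,\ldots$ get
consecutive integer abscissas, starting at the center of the box and
proceeding in the direction of the entering beams. An exception for
$D_{t+1}$ is made below.

With this rule each beam reverses the left-to-right order of its wires.
At $A_{i+1}$, the wires coming from $D_i$ lie left of those coming from
$C_i$. Both routes from $A_i$ to $A_{i+1}$ have an even number of beams,
so round $i$ is a stable sort by the $i$th bit. Therefore the wires are
sorted by rank at $A_{t+1}$, and the arcs of one vertex of $G$ are
consecutive among those entering $D_{t+1}$. We let these arcs share one
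head, the \emph{sink} of that vertex. Successive sinks get consecutive
abscissas.

Nodes other than sinks are \emph{inner}. By Table~\ref{table}, every
inner node is incident to exactly two arcs, and these have opposite
signs. All arcs at a sink are negative. Ignoring directions, the two
wires of an edge of $G$ form a path between the sinks of its endpoints,
which we call the \emph{track} of the edge.

\paragraph{The ordinates.}
When filling $T$, put $v_1$ at the center of the box, and let $\ell_1$
be the line $u_1v_1$. Given $\ell_i$, let $q_i$ be its point with
abscissa
$$ \xi_i=(x(v_i)+x(v_{i+1}))/2. $$
Let $\ell_{i+1}$ be the line $u_{i+1}q_i$, and put $v_{i+1}$ on it.
This is consistent when $v_{i+1}=v_i$, since then $q_i=v_i$.

The \emph{chain} of $T$ is the polygonal curve $v_1q_1v_2q_2\ldots$,
prolonged at both ends, along the first and last line, by horizontal
length $1/2$. By induction it stays in the box: as long as it does,
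\eqref{E1} bounds the absolute slope of the next line by $9$, and its
horizontal extent is at most $k$. The chain of $C_0$ is the horizontal
segment through the sources, prolonged in the same way.

All abscissas used are multiples of $1/2$. So each new line multiplies
a common denominator of the coefficients obtained so far by an integer
of size $O(M)$. All numbers thus have $O(N\log M)$ bits, and the layout
is computable in polynomial time.

For an arc $a$ from $u$ to $v$ with sign $\sigma_a$, let $\ell_a$ be the
line $uv$. Let $J_a$ be the set of abscissas of the ray from $u$ through
$v$. For a point $q$ with $x(q)\in J_a$, put
$$ \gap_a(q)=\sigma_a\,\bigl(\ell_a(x(q))-y(q)\bigr). $$
The first arc entering a node is its \emph{primary} arc. Fix
$0<\theta\le1/(100\Delta)$. Let $W_v$ be the segment with midpoint $v$
and horizontal length $2\theta$ on the line of the primary arc of $v$;
for a source, $W_v$ is horizontal. It lies in the box, and for an inner
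node it lies on the chain. An arc $a$ is \emph{foreign} to $v$ if it is
not incident to $v$ and $x(v)\in J_a$. Since nodes have distinct integer
abscissas, $J_a$ then contains all abscissas of $W_v$. If $a$ is neither
incident nor foreign to $v$, then $J_a$ contains none of them.

\begin{lemma} \label{L2}
Let $v$ be a node.
\begin{itemize}
\item[{\rm (i)}] If $a$ leaves $v$, then $\gap_a\ge0$ on $W_v$ wherever
it is defined.
\item[{\rm (ii)}] If $a$ enters $v$, then $|\gap_a|\le3\Delta\theta/M$
on $W_v$, and $\gap_a=0$ there if $a$ is primary.
\item[{\rm (iii)}] For every $h>0$, at most $41\Delta Mh$ arcs $a$
foreign to $v$ satisfy $\min_{W_v}\gap_a\le h$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $a$ have tail $u$, and let $q$ be a point of the chain through $u$
with $x(q)\in J_a$. Apply~\eqref{E1} to $\ell_a$ and to the lines
forming the chain. Together with Observation~\ref{O1}(ii) this gives
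\begin{equation} \label{E2}
\gap_a(q)\ge0.9\,|x(q)-x(u)|,
\end{equation}
which proves (i).

Now consider the arcs $a_1,a_2,\ldots$ entering the station $T$ of $v$.
After reflections in the axes we may assume that they are positive and
point right. Let $s_i$ be the slope of $\ell_i$. By construction,
\begin{equation} \label{E3}
\ell_i(x)-\ell_{i+1}(x)=(s_i-s_{i+1})(x-\xi_i).
\end{equation}
We claim that
\begin{equation} \label{E4}
s_i-s_{i+1}\ge\frac1{5M}.
\end{equation}
If $u_i$ and $u_{i+1}$ belong to different stations, then the two slopes
are within $1/20$ of $8$ and $5/2$, respectively. Otherwise \eqref{E2}
and~\eqref{E3} yield
$(s_i-s_{i+1})(\xi_i-x(u_i))=\gap_{a_{i+1}}(u_i)\ge0.9$, while
$0<\xi_i-x(u_i)\le4M+2k<4.5M$. This proves~\eqref{E4}.

Let $a_j,\ldots,a_{j'}$ be the arcs entering $v$, if there are any. Part
(ii) is clear for $a_j$. If $j<i\le j'$, then $v$ is a sink, and the
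tails $u_i,u_j$ lie on the chain of $A_{t+1}$ at horizontal distance
less than $\Delta$. The absolute slopes of that chain and of $\ell_i$
are below $8.05$ and $2.05$, respectively. Hence
$$ (s_j-s_i)(x(v)-x(u_j))=\gap_{a_i}(u_j)\le11\Delta. $$
Since $x(v)-x(u_j)\ge4M-2k$, we get $0<s_j-s_i\le3\Delta/M$, and (ii)
follows.

For (iii), we divide the foreign arcs into three classes.

\emph{The tail is in $T$.} There are at most $k$ such arcs. By~\eqref{E2}
their gaps on $W_v$ exceed $1/2$. They contribute at most $2kh$ to the
count.

\emph{Neither end is in $T$.} By Observation~\ref{O1}(i) and~\eqref{E1},
their gaps on $W_v$ are at least $(1/3-1/10)(M-2k)>200k$. As
$N\le7k^2$, they contribute at most $kh$.

\emph{The head is in $T$.} Let $a_i$ have its head at horizontal
distance $d\ge1$ from $v$, and let $|x-x(v)|\le\theta$. If $i<j$, then
$$ \ell_i(x)-\ell_j(x)=\sum_{l=i}^{j-1}(s_l-s_{l+1})(x-\xi_l), $$
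and if $i>j'$, then
$$ \ell_i(x)-\ell_{j'}(x)=\sum_{l=j'}^{i-1}(s_l-s_{l+1})(\xi_l-x). $$
Either sum has at least $d$ terms, each at least $(1/2-\theta)/(5M)$.
Using (ii) to pass from $\ell_{j'}$ to $\ell_j$, we find that on $W_v$,
$$ \gap_{a_i}\ge\frac{0.49\,d}{5M}-\frac{0.03}{M}\ge\frac d{20M}. $$
Each value of $d$ occurs for at most $2\Delta$ arcs, so this class
contributes at most $40\Delta Mh$. The three bounds add up to at most
$41\Delta Mh$.
\end{proof}

\section{From the layout to rays} \label{sec:rays}

In this section we construct a set of rays whose shortest TSP path
reveals $\tau(G)$.

\paragraph{The construction.}
Define the constants
$$ K=410\Delta,\qquad b=(\Delta+1)!,\qquad r_0=8\Delta^2Kb, $$
and note that $b\ge8\Delta$. The construction has two positive integer
parameters, $r\ge r_0$ and $g$. Put
$$ \theta=\frac br,\qquad c=\frac1{bg},\qquad
\alpha=\max\left\{\frac2g,\ \frac{10KM}{rg}\right\}, $$
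and assume that $\alpha\le1/100$.

Give each inner node the weight $\mu=1$, and each sink of degree $d$ the
weight $\mu=d+1$. The \emph{window} of a node $v$ of weight $\mu$ is
$W_v$ shrunk about $v$ by the factor $1/\mu$. Join successive windows,
from left to right, by segments called \emph{links}. The resulting
$x$-monotone curve is the \emph{spine}. All absolute slopes of arcs and
of the spine are at most $10$. Indeed, a link within a station has
absolute slope at most $(9+18\theta)/(1-2\theta)$, the windows of the
sources are horizontal, and~\eqref{E1} covers the other cases.

Now apply the map $(x,y)\mapsto(rgx,KMy)$, and keep all names. From here
on, lengths and gaps refer to the image. The absolute slopes of arcs and
of the spine are at most $\alpha$. A window of weight $\mu$ has
horizontal length $2bg/\mu$. The abscissas of the nodes and of the
endpoints of the windows are multiples of $g$. Let $L_0$ be the length
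of the spine.

A \emph{pin} is a point of the spine whose abscissa is a multiple of $g$
and which is not interior to a window. The pins cut the spine into
\emph{pieces}: the windows, and \emph{short} pieces of horizontal length
$g$. Short pieces get weight $2b$. Thus every piece of weight $\mu$ and
horizontal length $w$ satisfies
\begin{equation} \label{E5}
2/w=\mu c\le\alpha.
\end{equation}

The set $\R$ consists of the following rays:
\begin{itemize}
\item the upward and the downward vertical ray from every pin;
\item for every arc $a$, the ray $\rho_a$ from its tail through its
head, translated by $(0,\sigma_a)$.
\end{itemize}
If $q$ is on the spine and $x(q)\in J_a$, we call $1+\gap_a(q)$ the
\emph{offset} of $a$ at $q$.

\begin{lemma} \label{L3}
{\rm (i)} Every offset is at least $1-1/(2\Delta+2)\ge7/8$. On the
window of $v$, the primary arc of $v$ and the arcs leaving $v$ have
offsets at least $1$.
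{\rm (ii)} For $h>0$, at most $h/10$ arcs not incident to $v$ have
offset at most $h$ somewhere on the window of $v$.
{\rm (iii)} For $h>0$, at most $2\Delta+h/5$ arcs have offset at most
$h$ somewhere on a given piece.
\end{lemma}

\begin{proof}
The map multiplies gaps by $KM$. So the bound in Lemma~\ref{L2}(ii)
becomes $3\Delta K\theta\le3/(8\Delta)\le1/(2\Delta+2)$, and the count
in Lemma~\ref{L2}(iii) becomes $h/10$. In particular, foreign arcs have
positive gaps. As each node is incident to at most $\Delta$ arcs, all
claims hold for windows.

The $x$-range of a link contains no abscissa of a node, so it is either
contained in $J_a$ or disjoint from it. In the first case the offset of
$a$ is affine on the link. Its minimum is attained at an endpoint, which
lies in one of the two adjacent windows. This gives (i) and (iii) for
short pieces.
\end{proof}

By (i), $\rho_a$ passes above the spine if $\sigma_a=+1$, and below it
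otherwise. The offset is the vertical distance between them.

\paragraph{From covers to paths.}
We begin with the easier direction.

\begin{lemma} \label{L4}
$L^*(\R)\le L_0+c\,(N+\tau(G))$.
\end{lemma}

\begin{proof}
To \emph{bend} a node $v$ with sign $\sigma$, replace its window by two
segments meeting at $v+(0,\sigma)$. The new curve still contains all
pins, and it meets $\rho_a$ for every arc $a$ of sign $\sigma$ incident
to $v$. Let the window have slope $s$, weight $\mu$ and horizontal
length $w$. With $\varphi(s)=\sqrt{1+s^2}$ we have $\varphi''\le1$, so
the length grows by
$$ \frac w2\,\bigl(\varphi(s+2/w)+\varphi(s-2/w)-2\varphi(s)\bigr)
\le\frac2w=\mu c. $$

Bend the sinks of a minimum vertex cover downward. This costs at most
$c$ for each arc entering these sinks, plus $c\,\tau(G)$. Next, walk
along each track from an end that belongs to the cover. For every arc
not yet served, bend the node at which the walk enters it, with the sign
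of the arc. These nodes are inner and distinct, and each costs at most
$c$.
\end{proof}

\paragraph{From paths to covers.}
A curve with both endpoints on a horizontal line, whose bounding box has
width $w$ and height $h$, has length at least
$\sqrt{w^2+4h^2}$~\cite[proof of Lemma~5]{D12}. We need a linearized
form of this inequality that allows displaced endpoints.

\begin{lemma} \label{L5}
Let $zz'$ be a piece of weight $\mu$. Let $\gamma$ be a polygonal curve
from $z+(0,e)$ to $z'+(0,e')$, and put $E=|e|+|e'|$. Let $f$ be the
signed vertical distance from the line $zz'$, and put
$h=\max\{0,\max_\gamma f\}+\max\{0,-\min_\gamma f\}$. Then
$$ \len(\gamma)-|zz'|+2\alpha E $$
is nonnegative. If $h\ge7/8$, it is at least
$(1-4\alpha^2)\,c\mu\,(2h-1)$.
\end{lemma}

\begin{proof}
Let $zz'$ have slope $s$ and horizontal length $w$. Write the edge
vectors of $\gamma$ as $(X_i,Y_i)$, in an orthonormal frame whose first
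axis points from $z$ to $z'$. Then $\sum X_i\ge|zz'|-\alpha E$. The
total variation of $f$ along $\gamma$ is at least $2h-E$, so
$\sum|Y_i|\ge(2h-E)/\sqrt{1+s^2}$. For $0\le p\le\alpha$, the $i$th edge
has length at least $\sqrt{1-p^2}\,X_i+p|Y_i|$, by the Cauchy--Schwarz
inequality. Summing, we obtain
$$ \len(\gamma)+2\alpha E\ge\sqrt{1-p^2}\,|zz'|
+\frac{2ph}{\sqrt{1+\alpha^2}}. $$
Taking $p=0$ gives the first claim. For the second, take $p=2/w=c\mu$,
as~\eqref{E5} permits. We have
$$ \bigl(1-\sqrt{1-p^2}\bigr)|zz'|\le
\frac{p^2}{2-\alpha^2}\cdot w\Bigl(1+\frac{\alpha^2}2\Bigr)
\le p\,(1+2\alpha^2), $$
and $1/\sqrt{1+\alpha^2}\ge1-\alpha^2/2$. So the quantity in the lemma
is at least $p\,(2h-1-\alpha^2(h+2))$. Finally, $h+2\le4(2h-1)$ for
$h\ge7/8$.
\end{proof}

A TSP path need not be $x$-monotone, and it need not pass through the
pins. The next lemma shows that it gains almost nothing from this
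freedom.

\begin{lemma} \label{L6}
$L^*(\R)\ge L_0+(1-4\alpha^2)\,c\,(N+\tau(G))$.
\end{lemma}

\begin{proof}
Let $\gamma$ be a TSP path. By shortcutting between one chosen point on
each ray, we may assume that $\gamma$ is polygonal.

\smallskip
\emph{Step 1: Cutting the path.}
The vertical lines through consecutive pins bound \emph{strips}, one for
each piece. A \emph{traversal} of a strip is a subpath with one endpoint
on each bounding line and all other points strictly between them. Since
$\gamma$ meets all these lines, each strip has a traversal. If it has
exactly one, we call the strip and its traversal \emph{simple}.

Suppose a simple traversal runs from left to right. The portion of
$\gamma$ before it lies strictly left of the right bounding line, and
the portion after it lies strictly right of the left bounding line;
otherwise there would be a second traversal. The symmetric statement
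holds for the other direction. So, after reversing $\gamma$ if
necessary, all simple traversals run from left to right, and they occur
in left-to-right order.

Deleting their interiors leaves subpaths, possibly single points, which
we call \emph{knots}. The knots correspond to the maximal runs of
consecutive pins with no simple strip between them. A knot contains
every visit of $\gamma$ to the vertical lines of its run. A knot of
length $\lambda$ has two properties:
\begin{itemize}
\item[(a)] The part of the spine spanned by its run has length at most
$0.6\lambda$, because the knot traverses each strip of the run at least
twice.
\item[(b)] Each point of the knot is within distance $\lambda$ of each
pin $z$ of its run. Indeed, the knot meets both vertical rays from $z$,
so $z$ lies in its convex hull.
\end{itemize}

The simple traversals and the knots are the \emph{parts} of $\gamma$.
Define the \emph{excess} of a simple traversal as the quantity in
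Lemma~\ref{L5}, and that of a knot as $\lambda/5$. By (b), the endpoints
of a knot contribute at most $4\alpha\lambda$ to the terms $2\alpha E$
of the adjacent traversals. Since $1-0.6-4\alpha\ge1/5$, property (a)
gives
\begin{equation} \label{E6}
\len(\gamma)-L_0\ge\text{the sum of the excesses of all parts}.
\end{equation}

\emph{Step 2: A vertex cover.}
Assign each arc $a$ to one part that meets $\rho_a$. If this part is the
simple traversal over the window of an end $v$ of $a$, we say that $v$
\emph{takes} $a$. An arc taken by neither end is \emph{stray}. Make a
list of vertices of $G$, with repetitions allowed, by entering:
\begin{itemize}
\item the vertex of each sink that takes at least one arc;
\item for each inner node that takes both of its arcs, an endpoint of
the edge whose track contains that node;
\item for each stray arc, an endpoint of the edge whose track contains
that arc.
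\end{itemize}
A track has one more arc than it has inner nodes. So if it causes no
entry of the last two kinds, one of its sinks takes an arc. Hence the
list is a vertex cover.

Each entry is caused by arcs assigned to a single part. The \emph{load}
of a part is the number of arcs assigned to it plus the number of
entries that they cause. The loads sum to at least $N+\tau(G)$.
By~\eqref{E6}, it remains to show that the excess of each part is at
least $(1-4\alpha^2)c$ times its load. Excesses are nonnegative, so we
consider only parts with positive load.

\smallskip
\emph{Step 3: Simple traversals.}
Let $\mu$ and $h$ be as in Lemma~\ref{L5}. Every assigned arc has offset
at most $h$ somewhere on the piece, so $h\ge7/8$. It suffices to show
that the load is at most $\mu(2h-1)$. We use Lemma~\ref{L3} in each
case.

\emph{Case 1: A short piece.} The load is at most
$2(2\Delta+h/5)\le5\Delta h$, whereas $\mu(2h-1)\ge16\Delta\cdot6h/7$.

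\emph{Case 2: A window with $j\ge1$ stray arcs.} These arcs are not
incident to its node, so $h\ge10j$. The arcs taken by the node
contribute at most $\mu+2$ to the load. Hence the load is at most
$\mu+2+2j\le\mu(20j-1)\le\mu(2h-1)$.

\emph{Case 3: The window of an inner node, with no stray arc.} Here
$\mu=1$. If the node takes one arc, the load is $1$ and $h\ge1$. If it
takes both, the load is $3$, and $h\ge2$ because their signs are
opposite.

\emph{Case 4: The window of a sink, with no stray arc.} If the sink
takes all of its arcs, the load is $\mu$, and $h\ge1$ because of the
primary arc. Otherwise the load is at most $\mu-1$, and
$\mu(2h-1)\ge\mu-\mu/(\Delta+1)\ge\mu-1$.

\smallskip
\emph{Step 4: Knots.}
Fix a pin $z$ in the run of a knot of length $\lambda$, and let $a$ be
an assigned arc. By (b), $\rho_a$ has a point within distance $\lambda$
of $z$.

If $x(z)\in J_a$, the offset of $a$ at $z$ is at most
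$(1+\alpha)\lambda\le2\lambda$. By Lemma~\ref{L3}, this forces
$\lambda\ge7/16$, and it holds for at most $2\Delta+2\lambda/5$ arcs.

If $x(z)\notin J_a$, the abscissa of the tail of $a$ differs from $x(z)$
by a nonzero integer of absolute value at most $\lambda$. This forces
$\lambda\ge1$. It holds for at most $4\lambda$ arcs, since each node is
the tail of at most two.

In either case $\lambda\ge7/16$, so the load is at most
$2(2\Delta+4.4\lambda)\le14\Delta\lambda$. As $b\ge8\Delta$ and
$g\ge200$, we have $14\Delta\lambda c\le\lambda/5$, as required.
\end{proof}

\section{The lower bounds} \label{sec:bounds}

In this section we prove Theorems~\ref{T1} and~\ref{T2}, by two choices
of $r$ and $g$. We may assume that $m$ is large and $0\le\tau_0\le m$.
The spine has horizontal length $\Theta(rgkt)$, and
$N+\tau(G)\le8kt$. Therefore
$$ n=|\R|=\Theta(rkt),\qquad L^*(\R)=\Theta(rgkt). $$
Also, $10KM/r_0=1250k/(\Delta^2b)<6k$.

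The apexes in $\R$ have integer abscissas. Round their ordinates, and
the slopes of the nonvertical rays, to multiples of $1/Q$. For a
suitable integer $Q\ge100/c$, polynomial in $r$, $g$ and $k$, this
changes the optimum by at most $c/10$ (see the Appendix). By
Lemmas~\ref{L4} and~\ref{L6}, the rounded set $\R'$ satisfies
\begin{equation} \label{E7}
\bigl|L^*(\R')-L_0-c\,(N+\tau(G))\bigr|\le
c\,\Bigl(32\alpha^2kt+\frac1{10}\Bigr).
\end{equation}
The reduction outputs $\R'$ scaled by $Q$. For both choices below, its
coordinates are integers bounded by a polynomial in $n$. We state
lengths before this scaling. Note that $L_0$, and the length of any path
returned by an algorithm, can be evaluated in polynomial time to any
inverse polynomial precision.

\paragraph{Proof of Theorem~\ref{T1}.}
Take $r=r_0$ and $g=600k^2$. Then $\alpha\le1/(100k)$, and the right
side of~\eqref{E7} is at most $c/5$. Compute a multiple $L$ of $1/Q$
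within $c/10$ of $L_0+c(N+\tau_0+1/2)$. If $\tau(G)\le\tau_0$, then
$L^*(\R')\le L$. Otherwise $L^*(\R')\ge L+c/5$.

Here $n=\Theta(m\log m)$, and $c/(5L)=\Omega(1/(m^5\log m))$, which
exceeds $n^{-5}$ for large $m$. Since $n/\log n=\Theta(m)$, both
hardness claims follow from Lemma~\ref{L1}(i). A fully polynomial scheme
run with $\eps=n^{-5}/2$ would distinguish the two cases in polynomial
time. \qed

\paragraph{Proof of Theorem~\ref{T2}.}
Take $r=r_0k$ and $g=\lceil600\sqrt{t/\beta}\,\rceil$. Then
$\alpha\le6/g\le1/100$, and $32\alpha^2kt\le\beta m/100$. For large $m$,
the right side of~\eqref{E7} is at most $c\beta m/4$. Thus the two cases
in Lemma~\ref{L1}(ii) give, respectively,
$$ L^*(\R')\le L_0+c\,(N+\tau_0+\beta m/4),\qquad
L^*(\R')\ge L_0+c\,(N+\tau_0+3\beta m/4). $$
The relative difference between these two bounds is
$$ \Omega\Bigl(\frac{cm}{rgkt}\Bigr)=\Omega\Bigl(\frac1{g^2kt}\Bigr)
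=\Omega\Bigl(\frac1{m\log^2m}\Bigr). $$
So a $(1+\eps)$-approximation distinguishes the cases, for some
$\eps=\Theta(1/(m\log^2m))$. We have $n=O(m^2\log m)$ and
$\eps^{-1}/\log^2(1/\eps)=\Theta(m)$. Lemma~\ref{L1}(ii) now gives (i),
and also (ii) with $\kappa=\kappa_0+2$.

For (iii), pad the instance until it has $n'$ rays, where $n'$ is the
least integer with $\log^{1+\delta}n'\ge1/\eps$. To do so, add copies of
one upward vertical ray with the apex lowered by $1,2,3,\ldots$; this
does not change the optimum. A polynomial-time algorithm with the ratio
in (iii) would then distinguish the two cases in
$2^{O((m\log^2m)^{1/(1+\delta)})}$ time, contrary to
Lemma~\ref{L1}(ii). \qed

\section{Final remarks} \label{sec:remarks}

The reduction uses the difference between paths and tours through
property (a) in the proof of Lemma~\ref{L6}. A tour must cross every
strip twice in any case, so it can serve the two sides of the spine
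separately. A short path must serve both sides in a single pass. We
close with two questions.

\begin{itemize}
\item[(1)] Is Theorem~\ref{T2} tight up to logarithmic factors in the
exponent? That is, does some approximation scheme run in
$2^{\eps^{-1}\log^{O(1)}(1/\eps)}n^{O(1)}$ time?
\item[(2)] Our rays are vertical or nearly horizontal, but they have many
distinct slopes. Is the path problem still strongly NP-hard for rays
with a bounded number of directions?
\end{itemize}

\section*{Appendix}

\paragraph{Verification of Observation~\ref{O1}.}
For (i), let $d=|x(U)-x(S)|$. The \emph{clearance} $d\,\sigma\eta(s-s')$
is the vertical distance by which the line $ST$ passes above $U$ (if
$\sigma=+1$) or below $U$ (if $\sigma=-1$). We must show that it is at
least $d/3$. The second column below gives its value for the stations
whose abscissas lie between those of $S$ and $T$. The third bounds it
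from below for the stations beyond $T$, using $-8\le y(U)\le0$. The last
column lists all values of $\sigma\eta(s-s')$ that occur in (ii).

\begin{center}\small
\begin{tabular}{|l|l|l|l|} \hline
Beam & Between $S$ and $T$ & Beyond $T$ & Part (ii) \\ \hline
$C_0\to D_0$ & none & $3d-3$ \ ($d\ge2$) & $3$ \\
$A_i\to D_i$ & $4$ ($d=2$), \ $1$ ($d=3$) & $2d-8$ \ ($d\ge5$)
 & $9/2$, $10$ \\
$D_i\to B_i$ & $1$ ($d=1$) & $4d-8$ \ ($d\ge4$) & $2$ \\
$B_i\to C_i$ & none & $5d-8$ \ ($d\ge2$) & $1$ \\
$C_i\to A_{i+1}$ & $11/2$ ($d=1$) & $5d/2-5$ \ ($d\ge4$)
 & $5/2$, $15/2$ \\
$D_i\to A_{i+1}$ & none & $8d-8$ \ ($d\ge3$) & $10$, $11$ \\ \hline
\end{tabular}
\end{center}

\paragraph{The rounding error.}
Put $X=rgkt$. The pins have abscissas $O(X)$, and $L^*(\R)=O(X)$.
Consider a TSP path for either $\R$ or $\R'$, of length at most
$L^*(\R)+1$. It meets the vertical line through a pin, so all its
abscissas have absolute value $O(X)$. In this range, each point of a ray
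of one set is within distance $O(X/Q)$ of the corresponding ray of the
other set. Adding one detour for each ray therefore gives a TSP path for
the other set, at a total cost of $O(nX/Q)$. This is at most $c/10$ if
$Q$ is a sufficiently large constant multiple of $nX/c$.

Applied to a shortest path for $\R$, this gives
$L^*(\R')\le L^*(\R)+c/10$. It then applies to a shortest path for $\R'$
as well, and gives $L^*(\R)\le L^*(\R')+c/10$.

\end{document}
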